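# Smallest Convergence Factors in the Hermitian and Skew-Hermitian Splitting Method

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence factor of the Hermitian/skew-Hermitian splitting (HSS) method for a positive definite matrix $A=H+S$ has a well-known upper bound $\sigma(\alpha)$ that ignores $S$. We ask how far below this bound the factor can lie. For $n$-by-$n$ matrices and parameters $\alpha>\|S\|$, we show that it is at least $\sigma(\alpha)/C_n(\theta)$, where $\theta=2\arctan(\|S\|/\alpha)$ and $C_n(\theta)$ is an explicit quotient of products of sines. The constant is best possible for even $n$, and best possible up to the factor $\cos(\theta/n)$ for odd $n$. A dimension-free bound for $k$ steps is also given. We then find, asymptotically in $n$, the smallest optimal convergence factor compatible with given values of $\|S\|$ and of the extreme eigenvalues of $H$. Finally, we show that at most two parameters make the iteration matrix nilpotent, and that any two positive numbers do so for some real 3-by-3 matrix.

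**Keywords:** Non-Hermitian matrix, splitting iteration method, optimal iteration parameter, spectral radius, sectorial matrix.

**AMS(MOS) Subject Classifications:** 65F10, 15A42, 15A60.

## 1 Introduction

Consider the system of linear equations

$$Ax=f,\qquad A=H+S\in\mathbb C^{n\times n},\tag{1.1}$$

where $H=\frac12(A+A^*)$ is positive definite and $S=\frac12(A-A^*)$. The HSS method of Bai, Golub and Ng [3] converges for every parameter $\alpha>0$, with a factor no larger than a number $\sigma(\alpha)$ determined by the extreme eigenvalues of $H$. The true factor is often much smaller, so the skew-Hermitian part can accelerate the method; see [3, 11].

Bai, Golub and Li [2] studied this effect for real 2-by-2 matrices and for certain block matrices that decouple into them. In their first example, $H$ has eigenvalues $2$ and $1$, $\|S\|=1$, and the optimal convergence factor is zero. For a general matrix, they proposed to estimate the optimal parameter from a 2-by-2 matrix built from $\lambda_{\min}(H)$, $\lambda_{\max}(H)$ and $\|S\|$. Other ways of choosing the parameter can be found in [1, 6, 13].

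These results suggest a question in the direction opposite to the usual one. Given the same three numbers, how *fast* can the HSS method be for a matrix of order $n$? The only general lower bound that we know of comes from the determinant of the iteration matrix, and it vanishes whenever $\alpha$ is an eigenvalue of $H$.

In this paper, we prove a converse of the bound in [3] for $\alpha>\|S\|$, with the best constant for every even $n$. It follows that the example in [2] lies exactly on a threshold. Let $\lambda_{\min}(H)<\lambda_{\max}(H)$. If $\|S\|\ge\lambda_{\min}(H)$, the optimal factor can be zero for every $n\ge4$. If $\|S\|<\lambda_{\min}(H)$, it is never zero, and its smallest value decays like a power of $n$, whose exponent and leading coefficient we determine. We also bound the effect of $k$ steps independently of $n$, and find how many parameters can make the iteration terminate.

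Our main tool is a sharp inequality for matrices with numerical range in a sector. Its closest predecessors are the comparisons between the Hermitian and skew-Hermitian parts of a triangular matrix by Gohberg and Krein [5], Kahan [7], Schönhage [12] and Pokrzywa [9], where the constants grow like $\log n$; see Remark 3.4. For sectorial matrices, the norm is compared with the numerical radius in [8]. Here we need a comparison with the spectrum.

Throughout, $H$ is positive definite, $S\ne0$, and $\|\cdot\|$ is the spectral norm. For a square matrix $X$, we write $\lambda(X)$ for its spectrum, $W(X)$ for its numerical range, $\bar X$ for its entrywise conjugate, $\operatorname{Re}X=(X+X^*)/2$ and $\operatorname{Im}X=(X-X^*)/(2i)$. The notation $X\succeq Y$ means that $X-Y$ is Hermitian positive semidefinite.

## 2 The HSS Iteration

One step of the method consists of the two solves

$$(\alpha I+H)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+f,\qquad(\alpha I+S)x^{(k+1)}=(\alpha I-H)x^{(k+\frac12)}+f .$$

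Its iteration matrix is

$$\mathcal M(\alpha)=(\alpha I+S)^{-1}\,DU\,(\alpha I+S),\tag{2.1}$$

where

$$D=(\alpha I-H)(\alpha I+H)^{-1},\qquad U=(\alpha I-S)(\alpha I+S)^{-1}.$$

The matrix $D$ is Hermitian with $\|D\|<1$, and $U$ is unitary with $-1\notin\lambda(U)$. For a given $\alpha$, every such pair arises, by taking

$$H=\alpha(I-D)(I+D)^{-1},\qquad S=\alpha(I-U)(I+U)^{-1}.\tag{2.2}$$

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of $H$. We recall the following result from [3].

**Theorem 2.1.** *For every $\alpha>0$,*

$$\rho(\mathcal M(\alpha))\le\sigma(\alpha):=\|D\|=\max_{\lambda\in\lambda(H)}\frac{|\alpha-\lambda|}{\alpha+\lambda}<1 .$$

*The function $\sigma$ is smallest at $\tilde\alpha=\sqrt{\lambda_{\min}\lambda_{\max}}$.*

The determinant bound mentioned above is

$$\rho(\mathcal M(\alpha))\ge|\det D|^{1/n}.\tag{2.3}$$

Its right side tends to $1$ as $\alpha\to0$ or $\alpha\to\infty$. Hence $\rho(\mathcal M(\alpha))$ has a minimum, the *optimal convergence factor*, and any minimizer is an *optimal parameter*.

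If $\alpha>\|S\|$, the eigenvalues of $U$ have arguments in $[-\theta,\theta]$, where

$$\theta=\theta(\alpha)=2\arctan\frac{\|S\|}{\alpha}\in\Big(0,\frac\pi2\Big).\tag{2.4}$$

This leads us to sectorial matrices.

## 3 The Sectorial Case

Fix $0<\theta<\pi/2$, and let $\mathcal K_n$ be the convex cone of all $T\in\mathbb C^{n\times n}$ with $W(T)\subseteq\{re^{it}: r\ge0,\ |t|\le\theta\}$. Every $T\in\mathbb C^{n\times n}$ can be written as

$$T=e^{-i\theta}T_1+e^{i\theta}T_2,\qquad T_1=-\frac{\operatorname{Im}(e^{-i\theta}T)}{\sin2\theta},\quad T_2=\frac{\operatorname{Im}(e^{i\theta}T)}{\sin2\theta}.\tag{3.1}$$

Then $\operatorname{Re}T=\cos\theta\,(T_1+T_2)$, and $T\in\mathcal K_n$ if and only if $T_1,T_2\succeq0$. Define

$$C_n(\theta)=\prod_{k=1}^{\lfloor n/2\rfloor}\sin\frac{(2k-1)\pi+2\theta}{2n}\Bigg/\prod_{k=1}^{\lceil n/2\rceil}\sin\frac{(2k-1)\pi-2\theta}{2n}.\tag{3.2}$$

For example, $C_1(\theta)=1/\cos\theta$ and $C_2(\theta)=(1+\sin\theta)/\cos\theta$.

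**Lemma 3.1.** *The constant $C_n(\theta)$ increases with $n$ and with $\theta$, and tends to infinity as $\theta\to\pi/2$. As $n\to\infty$, the derivative $(\log C_n)'(\theta)$ tends to infinity uniformly on $(0,\pi/2)$, and is $O(\log n)$ uniformly on compact subsets. For fixed $\theta$,*

$$C_n(\theta)\sim\frac{\Gamma(\frac12-\frac\theta\pi)}{\Gamma(\frac12+\frac\theta\pi)}\Big(\frac n\pi\Big)^{2\theta/\pi}.\tag{3.3}$$

*Proof.* We have $C_n(0)=1$ and $(\log C_n)'(\theta)=\sum_x\frac1n\cot\frac xn$, where $x$ runs over the $n$ numbers

$$(k-\tfrac12)\pi+\theta\quad(1\le k\le\lfloor n/2\rfloor),\qquad(k-\tfrac12)\pi-\theta\quad(1\le k\le\lceil n/2\rceil).$$

Since $0<x/n<\pi/2$, each term is positive and increases with $n$. This proves the monotonicity. The first factor in the denominator of (3.2) gives the limit at $\pi/2$. Since $0\le 1/y-\cot y\le2/\pi$ on $(0,\pi/2]$, the derivative differs from $\sum_x1/x$ by at most $2/\pi$. Both assertions about the derivative follow.

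Let $n=2m$, $a=\theta/\pi$ and $h(y)=(\sin y)/y$. Then

$$C_n(\theta)=\prod_{k=1}^m\frac{k-\frac12+a}{k-\frac12-a}\ \prod_{k=1}^m\frac{h((k-\frac12+a)\pi/n)}{h((k-\frac12-a)\pi/n)} .$$

The first product is asymptotic to $m^{2a}\Gamma(\frac12-a)/\Gamma(\frac12+a)$. By the mean value theorem, the logarithm of the second is a Riemann sum for $2a\int_0^{\pi/2}(\log h)'=2a\log(2/\pi)$. This proves (3.3) for even $n$, and the odd case follows by monotonicity. $\square$

The next lemma supplies an extremal matrix $F$, and a matrix $Z_0$ that certifies its extremality. Its proof is deferred to the last section. Put

$$u=n^{-1/2}(1,\dots,1)^T,\qquad\Delta=\operatorname{diag}(1,-1,1,\dots),\qquad\omega=\begin{cases}1,&n\text{ even},\\ e^{-i\theta/n},&n\text{ odd}.\end{cases}$$

**Lemma 3.2.** *There are upper triangular Toeplitz matrices $Z_0$ and $F$ of order $n$ with the following properties.*

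*(a) $Z_0$ is real, has unit diagonal, and $\operatorname{Re}(e^{\pm i\theta}Z_0)\succeq \dfrac n{C_n(\theta)}\,uu^T$.*

*(b) $F\in\mathcal K_n$, and its diagonal entries equal $\omega$. In the notation (3.1), $\operatorname{rank}F_1+\operatorname{rank}F_2\le n$ and $u^T(F_1+F_2)u=C_n(\theta)\operatorname{Re}\omega$.*

*(c) If $n$ is even, then $F$ is real and $\Delta F\Delta=F^{-1}$.*

*(d) $\|F^k\|\le2^n4^k$ for all $k\ge1$.*

**Theorem 3.3.** *Every $T\in\mathcal K_n$ satisfies*

$$\|\operatorname{Re}T\|\le\cos\theta\;C_n(\theta)\max_{\mu\in\lambda(T)}\operatorname{Re}\mu .\tag{3.4}$$

*For every $n$, equality holds for $T=F$.*

*Proof.* Let $\gamma_n$ be the maximum of $v^TTv$ over all real unit vectors $v$ and all real upper triangular $T\in\mathcal K_n$ with unit diagonal. The maximum exists, because $\operatorname{Re}T\succeq0$ bounds the entries of $T$. Clearly $\gamma_n\ge1$.

First, we show that (3.4) holds with the constant $\gamma_n$. If $\max\operatorname{Re}\mu=0$, then $\operatorname{Re}T$ is positive semidefinite with zero trace, and so it vanishes. Otherwise, scale $T$ so that $\max\operatorname{Re}\mu=1$. After a unitary similarity, $T$ is upper triangular. After a further diagonal unitary similarity, $\operatorname{Re}T$ has a real unit eigenvector $v$ for its largest eigenvalue. The real triangular matrix $T'=(T+\bar T)/2$ lies in $\mathcal K_n$, has diagonal entries in $[0,1]$, and satisfies $v^TT'v=\|\operatorname{Re}T\|$. Raising its diagonal entries to $1$ keeps it in $\mathcal K_n$ and does not decrease $v^TT'v$. Thus $\|\operatorname{Re}T\|\le\gamma_n$.

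Next, we prove $\gamma_n\le\cos\theta\,C_n(\theta)$ by induction, the case $n=1$ being clear. Suppose that some maximizing pair $(T,v)$ has $v_j=0$. Deleting row and column $j$ gives $\gamma_n\le\gamma_{n-1}$, and we are done by Lemma 3.1. So assume that no maximizing vector has a zero entry, and let $(T,v)$ be a maximizing pair.

We **claim** that all entries of $v$ have the same modulus. Put $P=vv^T$. Since $v$ maximizes the Rayleigh quotient of $\operatorname{Re}T$,

$$P(T+T^T)=2\gamma_nP.\tag{3.5}$$

Also, $T$ maximizes $\operatorname{tr}(PX)$ over the intersection of two convex subsets of $\mathbb R^{n\times n}$: the cone of real matrices in $\mathcal K_n$, and the affine space of unit upper triangular matrices. The identity lies in the second set and in the interior of the first. Hence the normal cone of the intersection at $T$ is the sum of the two normal cones [10, Corollary 23.8.1]. That is, $P=Z-Y$ with real matrices $Z$ and $Y$, where $Z$ is upper triangular and

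$$\operatorname{tr}(YX)\ge0=\operatorname{tr}(YT)\qquad\text{for all real }X\in\mathcal K_n .$$

For every real $G$ we have $G^TTG\in\mathcal K_n$. So $\operatorname{tr}(YG^TTG)$ is minimal at $G=I$, and differentiation gives $YT+(TY)^T=0$. Together with (3.5), this yields

$$ZT+(TZ)^T=2\gamma_nP .$$

Both $ZT$ and $TZ$ are upper triangular. The diagonal entries of this identity give $z_{jj}=\gamma_nv_j^2$. The entries $(j,j+1)$ and $(j+1,j)$ give

$$z_{jj}t_{j,j+1}+z_{j,j+1}=2\gamma_nv_jv_{j+1}=z_{j,j+1}+t_{j,j+1}z_{j+1,j+1}.$$

Therefore $t_{j,j+1}(v_j^2-v_{j+1}^2)=0$.

Suppose that $t_{j,j+1}=0$. Then $G^TTG$ is unit upper triangular for every rotation $G$ in the coordinate plane $(j,j+1)$, and $(G^TTG,G^Tv)$ is again a maximizing pair. A suitable $G$ makes an entry of $G^Tv$ zero, contrary to our assumption. Hence $v_j^2=v_{j+1}^2$ for all $j$, and the claim is proved.

After a similarity by a diagonal matrix of signs, we have $v=u$. By (3.1) and Lemma 3.2(a),

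$$n=\operatorname{tr}(Z_0T)=\operatorname{tr}\big(T_1\operatorname{Re}(e^{-i\theta}Z_0)\big)+\operatorname{tr}\big(T_2\operatorname{Re}(e^{i\theta}Z_0)\big)\ge\frac{n\,u^T(T_1+T_2)u}{C_n(\theta)}=\frac{n\,\gamma_n}{\cos\theta\,C_n(\theta)} .$$

This completes the induction. The assertion on equality follows from Lemma 3.2(b). $\square$

**Remark 3.4.** The derivative of $C_n$ at $\theta=0$ is $\frac2n\sum_{k\le n/2}\cot\frac{(2k-1)\pi}{2n}$. This is the classical best constant in the comparison of $\|\operatorname{Re}X\|$ with $\|\operatorname{Im}X\|$ for nilpotent $X$; see [5, 9, 12]. The idea of pairing with a second triangular matrix by means of the trace comes from that theory.

## 4 Lower Bounds for n-By-n Matrices

The matrix $D$ is indefinite when $\lambda_{\min}<\alpha<\lambda_{\max}$, so $DU$ need not be similar to a sectorial matrix. We deal with this by passing to an invariant subspace.

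**Lemma 4.1.** *Let $D$ be a nonsingular Hermitian matrix with $p\ge1$ positive eigenvalues, the largest being $d$. Let $U$ be unitary with eigenvalue arguments in $[-\theta,\theta]$, where $0<\theta<\pi/2$. Then there are $T\in\mathcal K_p$, with $\operatorname{Re}T$ positive definite, and $g\ge d$ such that*

$$\lambda(T)\subseteq\lambda(DU),\qquad\|\operatorname{Re}T\|\ge g\cos\theta,\qquad\|T^{k+1}\|\le g\,\|(DU)^k\|\quad(k\ge1).$$

*Proof.* For $0\le t\le1$, the matrix $U_t=(1-t)I+tU$ has positive definite Hermitian part. If $DU_tx=\mu x$ with $x\ne0$, then $x^*U_tx=\mu\,x^*D^{-1}x$, so $\operatorname{Re}\mu\ne0$. By continuity in $t$, the matrix $DU$ has exactly $p$ eigenvalues in the open right half-plane.

Let the columns of $X$ be an orthonormal basis of the corresponding invariant subspace, so that $DUX=XB$. Put $G=X^*D^{-1}X$ and $V=X^*UX$. Then

$$GB=V,\qquad V\in\mathcal K_p,\qquad\operatorname{Re}V\succeq\cos\theta\,I,\qquad\|V\|\le1 .$$

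The eigenvalues of $B$ have positive real parts and $GB+B^*G$ is positive definite. By Lyapunov's theorem, $G$ is positive definite. By Cauchy's interlacing theorem, its smallest eigenvalue is at most the $p$th largest eigenvalue of $D^{-1}$, which is $1/d$. Thus $g:=\|G^{-1}\|\ge d$.

Now take $T=G^{-1/2}VG^{-1/2}=G^{1/2}BG^{-1/2}$. The assertions follow from $\operatorname{Re}T\succeq\cos\theta\,G^{-1}$, $T^{k+1}=G^{-1/2}VB^kG^{-1/2}$ and $B^k=X^*(DU)^kX$. $\square$

We can now state the converse of Theorem 2.1.

**Theorem 4.2.** *Let $A$ be as in (1.1), let $\alpha>\|S\|$, and define $\theta$ by (2.4). Then*

$$\frac{\sigma(\alpha)}{C_n(\theta)}\le\rho(\mathcal M(\alpha))\le\sigma(\alpha).\tag{4.1}$$

*Conversely, let $\alpha>q>0$ and $0<s<1$ be given, and put $\theta=2\arctan(q/\alpha)$.*

*(i) For even $n$, there is a real $A$ with $\|S\|=q$ and $\sigma(\alpha)=s$ such that all eigenvalues of $\mathcal M(\alpha)$ equal $-s/C_n(\theta)$. The extreme eigenvalues of the corresponding matrix $D$ are $-s$ and $-s/C_n(\theta)^2$.*

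*(ii) For odd $n$, there is a complex $A$ with $\|S\|=q$, $\sigma(\alpha)=s$ and $\rho(\mathcal M(\alpha))=s/\big(C_n(\theta)\cos(\theta/n)\big)$.*

*Proof.* We must show that $\|D\|\le C_n(\theta)\rho(DU)$. By continuity, we may assume that $D$ is nonsingular. Replacing $D$ by $-D$ if necessary, we may assume that $\|D\|$ is an eigenvalue of $D$. Lemma 4.1 and Theorem 3.3 give

$$\|D\|\cos\theta\le\|\operatorname{Re}T\|\le\cos\theta\,C_p(\theta)\,\rho(DU).$$

Since $C_p(\theta)\le C_n(\theta)$, this proves (4.1).

For the converse, take $F$ from Lemma 3.2 and put $D_0=F_1+F_2$. A null vector of $D_0$ would be a null vector of $F_1$ and $F_2$, and hence of $F$. So $D_0$ is positive definite. The Hermitian matrices $D_0^{-1/2}F_jD_0^{-1/2}$, $j=1,2$, add up to $I$, and their ranks add up to at most $n$. They are therefore complementary orthogonal projections. Consequently,

$$U=D_0^{-1/2}FD_0^{-1/2}$$

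is unitary with eigenvalues in $\{e^{i\theta},e^{-i\theta}\}$. By the equality case of Theorem 3.3, $\|D_0\|=C_n(\theta)\operatorname{Re}\omega$.

Let $D=-sD_0/\|D_0\|$, and define $H$ and $S$ by (2.2). Then $\sigma(\alpha)=s$, $\|S\|=\alpha\tan(\theta/2)=q$, and

$$DU=-\frac{s}{C_n(\theta)\operatorname{Re}\omega}\,D_0^{1/2}FD_0^{-1/2}.\tag{4.2}$$

This gives the eigenvalues of $\mathcal M(\alpha)$ in both cases.

If $n$ is even, all these matrices are real. Moreover, $\operatorname{Re}F^{-1}=\cos\theta\,D_0^{-1}$, so Lemma 3.2(c) gives $\Delta D_0\Delta=D_0^{-1}$. Hence the smallest eigenvalue of $D_0$ is $1/C_n(\theta)$. $\square$

As an illustration, let $n=4$, $\alpha=1$ and $q=1/\sqrt7$. Then $\cos\theta=3/4$, $C_4(\theta)=3$, and

$$F=\begin{bmatrix}1&1&\frac12&1\\0&1&1&\frac12\\0&0&1&1\\0&0&0&1\end{bmatrix}.$$

The eigenvalues of $D_0=\frac43\operatorname{Re}F$ are $3,1,1,\frac13$. For $s=3/4$, the construction gives a matrix $H$ with eigenvalues $7,\frac53,\frac53,\frac{13}{11}$, and $\rho(\mathcal M(1))=1/4$. No 4-by-4 matrix with the same $\sigma(1)$ and $\|S\|$ does better. For 2-by-2 matrices the limit is $\frac34(\sqrt7-1)/(\sqrt7+1)\approx0.339$.

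The bound remains informative for large systems. For $n=10^6$ and $\|S\|/\alpha=0.01$, formula (3.3) gives $C_n(\theta)\approx1.2$.

**Remark 4.3.** Multiplying $U$ by a number of modulus one does not change $\rho(DU)$. So (4.1) holds whenever $\lambda(U)$ lies in some arc of length $2\theta<\pi$. Such an arc exists exactly when $0\notin W(U)$. For real $S$, this means that $\alpha$ is larger than all singular values of $S$, or smaller than all of them.

In the remaining case there is no positive lower bound. Indeed, if $x^*Ux=0$ and $\|x\|=1$, then $D=s\,xx^*$ has norm $s$ and $(DU)^2=0$.

The spectral radius describes only the eventual behavior of the iteration. In the next theorem, the number of steps takes the place of the dimension.

**Theorem 4.4.** *There is an absolute constant $c>0$ such that, for every $n$, every $A$ as in (1.1), every $\alpha>\|S\|$ and every $k\ge1$,*

$$\|\mathcal M(\alpha)^k\|^{1/k}\ge c\,\cos^2\theta\;\sigma(\alpha)\,k^{-2\theta/\pi},\tag{4.3}$$

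*where $\theta$ is given by (2.4). The matrices of order $2k$ in Theorem 4.2(i) satisfy $\|\mathcal M(\alpha)^k\|^{1/k}\le c'\sigma(\alpha)k^{-2\theta/\pi}$, with $c'$ depending only on $\theta$.*

*Proof.* We first show that every $T\in\mathcal K_p$ with positive definite Hermitian part satisfies

$$\|T\|\le c_0\,j^{2\theta/\pi}\|T^j\|^{1/j}\qquad(j\ge1),\tag{4.4}$$

with an absolute constant $c_0\ge1$. We use the theorem of Crouzeix and Palencia [4]: if $\varphi$ is analytic near $W(T)$, then $\|\varphi(T)\|\le K\max_{W(T)}|\varphi|$, where $K=1+\sqrt2$.

Put $\nu=\pi/(2\theta)>1$, $E=T^\nu$ and $b=\|E\|$. On $W(T)$ we have $\operatorname{Re}z^\nu\ge0$, and hence $|1+z^\nu/b|\ge\max\{1,|z|^\nu/b\}$. Applying the theorem to $e^{-tz^\nu}$ and to $z^r/(1+z^\nu/b)$, we get

$$\|e^{-tE}\|\le K\quad(t\ge0),\qquad\|T^r\|\le2Kb^{r/\nu}\quad(0\le r\le\nu).\tag{4.5}$$

We now follow the classical proof of Landau–Kolmogorov inequalities on a half-line. For $m\ge2$, the Taylor polynomial of $e^{-tE}$ of degree $m-1$ has remainder of norm at most $Kt^m\|E^m\|/m!$. So this polynomial has norm at most $2K$ on $[0,\tau]$, where $\tau=(m!/\|E^m\|)^{1/m}$. By Markov's inequality, its derivative at $0$, which is $-E$, has norm at most $4Km^2/\tau$. Since $m!\ge(m/e)^m$, we obtain

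$$b^m\le(4eKm)^m\|E^m\| .$$

This is also true for $m=1$.

Take $m=\lceil j/\nu\rceil\le j$. By (4.5) with $r=m\nu-j$, we have $\|E^m\|\le2Kb^{m-j/\nu}\|T^j\|$. Using (4.5) once more with $r=1$, we find

$$\|T\|^j\le(2K)^jb^{j/\nu}\le(2K)^{j+1}(4eKm)^m\|T^j\| .$$

Since $m^m\le j^{j/\nu+1}\le2^jj^{j/\nu}$, inequality (4.4) holds with $c_0=32eK^3$.

To bound $\|(DU)^k\|$, we may assume as before that $D$ is nonsingular with largest eigenvalue $\|D\|$. Apply (4.4) with $j=k+1$ to the matrix $T$ of Lemma 4.1. This gives

$$\|(DU)^k\|^{1/k}\ge g\left(\frac{\cos\theta}{c_0(k+1)^{2\theta/\pi}}\right)^{1+1/k}\ge\frac{\|D\|\cos^2\theta}{4c_0^2\,k^{2\theta/\pi}} .$$

The condition number of $\alpha I+S$ is at most $\sqrt2$, so (4.3) follows from (2.1).

For the matrices of order $2k$ in Theorem 4.2(i), the condition number of $D_0^{1/2}$ is $C_{2k}(\theta)$. By (4.2) and Lemma 3.2(d),

$$\|\mathcal M(\alpha)^k\|\le\sqrt2\,C_{2k}(\theta)\big(16\,\sigma(\alpha)/C_{2k}(\theta)\big)^k.$$

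The last assertion now follows from (3.3). $\square$

## 5 Optimal Parameters and Smallest Optimal Convergence Factors

In this section we also optimize over $\alpha$. Fix numbers $0<\lambda_{\min}<\lambda_{\max}$ and $q>0$. For $n\ge2$, let $\mathcal A_n$ be the set of matrices (1.1) for which $H$ has these extreme eigenvalues and $\|S\|=q$. With the choice $q=\|S\|$, Estimation 5.1 of [2] assigns the same reduced 2-by-2 matrix to all real members of these sets. Define

$$\rho_n^*=\inf_{A\in\mathcal A_n}\ \min_{\alpha>0}\rho(\mathcal M(\alpha)).$$

**Theorem 5.1.** *(i) If $q\ge\lambda_{\min}$, then $\rho_n^*=0$ for all $n\ge4$.*

*(ii) If $q<\lambda_{\min}$, then $\rho_n^*>0$ for all $n\ge2$. With $\theta_0=2\arctan(q/\lambda_{\min})$,*

$$\rho_n^*\sim\frac{\lambda_{\max}-\lambda_{\min}}{\lambda_{\max}+\lambda_{\min}}\cdot\frac{\Gamma(\frac12+\frac{\theta_0}\pi)}{\Gamma(\frac12-\frac{\theta_0}\pi)}\Big(\frac\pi n\Big)^{2\theta_0/\pi}\qquad(n\to\infty).\tag{5.1}$$

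*(iii) If $q<\lambda_{\min}$, the equation*

$$\frac{(\lambda_{\max}-\alpha)(\lambda_{\min}+\alpha)}{(\lambda_{\max}+\alpha)(\lambda_{\min}-\alpha)}=C_n\Big(2\arctan\frac q\alpha\Big)^2\tag{5.2}$$

*has exactly one root $\alpha_n$ in $(q,\lambda_{\min})$. For every sufficiently large even $n$, there is a real $A_n\in\mathcal A_n$ whose unique optimal parameter is $\alpha_n$. The optimal convergence factors of these matrices have the asymptotic behavior (5.1).*

*Statements (i) and (ii) remain true if only real matrices are admitted.*

*Proof.* For (i), take $\alpha=\lambda_{\min}$ and

$$A=\begin{bmatrix}\lambda_{\max}&\lambda_{\min}\\-\lambda_{\min}&\lambda_{\min}\end{bmatrix}\oplus\begin{bmatrix}\lambda_{\min}&q\\-q&\lambda_{\min}\end{bmatrix}\oplus\lambda_{\min}I_{n-4}.$$

The only nonzero entry of $D$ is in position $(1,1)$, and the $(1,1)$ entry of $U$ is zero. Hence $(DU)^2=0$.

From now on let $q<\lambda_{\min}$. Put

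$$d_-(\alpha)=\frac{\lambda_{\min}-\alpha}{\lambda_{\min}+\alpha},\qquad d_+(\alpha)=\frac{\lambda_{\max}-\alpha}{\lambda_{\max}+\alpha},\qquad L_n(\alpha)=\frac{\sigma(\alpha)}{C_n(\theta(\alpha))}.$$

By (2.3) and (4.1), every $A\in\mathcal A_n$ satisfies

$$\rho(\mathcal M(\alpha))\ge d_-(\alpha)\quad(\alpha<\lambda_{\min}),\qquad\rho(\mathcal M(\alpha))\ge L_n(\alpha)\quad(\alpha>q).\tag{5.3}$$

For any $\beta\in(q,\lambda_{\min})$, it follows that $\rho_n^*\ge\min\{d_-(\beta),\ \sigma(\tilde\alpha)/C_n(\theta(\beta))\}>0$.

We need two properties of $L_n$. First, $L_n$ is strictly increasing on $(q,\infty)$ when $n$ is large. This is clear on $[\tilde\alpha,\infty)$, where $\sigma$ increases and $\theta$ decreases. On $(q,\tilde\alpha)$ we have $\sigma=d_+$, so

$$(\log L_n)'(\alpha)\ge-\frac2{\lambda_{\max}-\lambda_{\min}}+\frac{2q}{\tilde\alpha^2+q^2}\,(\log C_n)'(\theta(\alpha)).$$

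By Lemma 3.1, this is positive on the whole interval for large $n$. Second, the $O(\log n)$ bound in that lemma shows that

$$L_n(\beta_n)\sim L_n(\lambda_{\min})\qquad\text{whenever}\qquad(\beta_n-\lambda_{\min})\log n\to0 .\tag{5.4}$$

By (3.3), $L_n(\lambda_{\min})$ is asymptotic to the right side of (5.1).

Define $\beta_n$ by $d_-(\beta_n)=1/C_n(\theta_0)$. Then $\lambda_{\min}-\beta_n=O(n^{-2\theta_0/\pi})$. Let $n$ be large. For $\alpha\le\beta_n$, (5.3) gives $\rho(\mathcal M(\alpha))\ge1/C_n(\theta_0)\ge L_n(\lambda_{\min})$. For $\alpha\ge\beta_n$, it gives $\rho(\mathcal M(\alpha))\ge L_n(\beta_n)$. By (5.4),

$$\rho_n^*\ge(1-o(1))L_n(\lambda_{\min}).$$

The left side of (5.2) is $d_+/d_-$. It is finite at $q$, increases on $(q,\lambda_{\min})$, and tends to infinity at $\lambda_{\min}$. The right side decreases, and tends to infinity as $\alpha\downarrow q$. So the root $\alpha_n$ exists and is unique. Since $d_-(\alpha_n)\le C_n(\theta_0)^{-2}$, relation (5.4) applies to the sequence $\alpha_n$.

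For even $n$, let $A_n$ be the matrix of Theorem 4.2(i) with $\alpha=\alpha_n$ and $s=d_+(\alpha_n)$. By (5.2), the extreme eigenvalues of $D$ are $-d_\pm(\alpha_n)$. Hence $A_n\in\mathcal A_n$, and

$$\rho(\mathcal M(\alpha_n))=L_n(\alpha_n)\sim L_n(\lambda_{\min}).$$

The matrix $A_n\oplus[\lambda_{\min}]\in\mathcal A_{n+1}$ has the same convergence factor at $\alpha_n$, because $d_-(\alpha_n)\le L_n(\alpha_n)$. This proves (5.1).

Finally, let $n$ be large and even. For $\alpha>\alpha_n$, the matrix $A_n$ has $\rho(\mathcal M(\alpha))\ge L_n(\alpha)>L_n(\alpha_n)$. For $\alpha<\alpha_n$ we use (2.3). Its right side is strictly decreasing on $(0,\lambda_{\min})$, and (2.3) is an equality at $\alpha_n$, where all eigenvalues coincide. Thus $\alpha_n$ is the unique optimal parameter. $\square$

**Remark 5.2.** For $n=2$, the right side of (5.2) is $(\alpha+q)^2/(\alpha-q)^2$. On $(q,\lambda_{\min})$, the equation is then equivalent to equation (3.3) of [2], which says that the two eigenvalues of $\mathcal M(\alpha)$ coincide. So (5.2) is a counterpart of that equation in order $n$.

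**Remark 5.3.** The set $\mathcal A_n$ contains normal matrices, and their optimal factor is $\sigma(\tilde\alpha)$. On the other hand, $\rho_n^*\to0$ however small $q$ may be. Thus the three numbers $\lambda_{\min}$, $\lambda_{\max}$ and $q$ give no positive lower bound that is independent of $n$. We have not determined $\rho_n^*$ in case (ii) for fixed $n$, nor the best constant in (4.1) for odd $n\ge3$.

## 6 Parameters Giving Finite Termination

The iteration terminates for every initial vector exactly when $\mathcal M(\alpha)$ is nilpotent. By (2.3), such an $\alpha$ is an eigenvalue of $H$. By Theorem 4.2, it satisfies $\alpha\le\|S\|$ unless $H=\alpha I$.

In the example following Remark 4.2 of [2], both $\alpha=1$ and $\alpha=2$ are reported to give the factor zero. In fact, each of these values makes one of the two displayed 2-by-2 problems nilpotent, while the other has the factor $1/5$. The next theorem shows that the reported behavior does occur for other matrices, and that a third such parameter is impossible.

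**Theorem 6.1.** *For $A$ as in (1.1), the matrix $\mathcal M(\alpha)$ is nilpotent for at most two values of $\alpha>0$, and for at most one if $n=2$. Conversely, for any $0<a<b$ there is a real 3-by-3 matrix $A$ as in (1.1) such that $\mathcal M(a)$ and $\mathcal M(b)$ are both nilpotent.*

*Proof.* From $I-\mathcal M(\alpha)=2\alpha(\alpha I+S)^{-1}(\alpha I+H)^{-1}A$, we get

$$2(I-\mathcal M(\alpha))^{-1}=\alpha A^{-1}+I+\alpha^{-1}A^{-1}HS .$$

If $\mathcal M(\alpha)$ is nilpotent, the left side has trace $2n$. Hence

$$\alpha^2\operatorname{tr}(A^{-1})-n\alpha+\operatorname{tr}(A^{-1}HS)=0,$$

and this equation has at most two roots.

Let $n=2$, and suppose that two values $a\ne b$ occur. We may take $H=\operatorname{diag}(a,b)$. At either value, $\operatorname{tr}(DU)=0$ forces one diagonal entry of $U$ to vanish. Since $U$ is unitary of order two, both vanish. But $\operatorname{tr}U=2(\alpha^2-\det S)/\det(\alpha I+S)$, so $a^2=\det S=b^2$, a contradiction.

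For the converse, consider the equation

$$2a^2+b^2+(b-a)^2\frac{a+\xi}{a-\xi}=a^2+2b^2+(b-a)^2\frac{b+\xi}{b-\xi}.\tag{6.1}$$

The left side is the smaller one at $\xi=0$, and it tends to infinity as $\xi\uparrow a$. So there is a root $\xi\in(0,a)$. Let $w>b^2$ be the common value of the two sides, and put

$$H=\operatorname{diag}(a,b,\xi),\qquad S=\begin{bmatrix}0&-s_3&s_2\\s_3&0&-s_1\\-s_2&s_1&0\end{bmatrix},\qquad(s_1^2,s_2^2,s_3^2)=\tfrac12(w-a^2,\ w-b^2,\ a^2+b^2).$$

With $s=(s_1,s_2,s_3)^T$, we have $s^Ts=w$ and $(\alpha^2+w)U=(\alpha^2-w)I+2ss^T-2\alpha S$. Therefore

$$(\alpha^2+w)(u_{11},u_{22},u_{33})=(\alpha^2-a^2,\ \alpha^2-b^2,\ \alpha^2+a^2+b^2-w).$$

As $U$ is a rotation, each diagonal entry equals its cofactor. Writing $D=\operatorname{diag}(d_1,d_2,d_3)$, we obtain

$$\det(\mu I-DU)=\mu^3-\Big(\sum_jd_ju_{jj}\Big)\mu^2+(d_2d_3u_{11}+d_1d_3u_{22}+d_1d_2u_{33})\mu-d_1d_2d_3 .$$

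At $\alpha=a$ we have $d_1=u_{11}=0$, so the last two coefficients vanish. The coefficient of $\mu^2$ is a multiple of

$$(b-a)^2+\frac{a-\xi}{a+\xi}(2a^2+b^2-w),$$

which is zero because $w$ equals the left side of (6.1). The case $\alpha=b$ follows in the same way from the right side. $\square$

For $a=1$ and $b=2$, the construction gives $\xi=2/3$, $w=11$ and

$$A=\begin{bmatrix}1&-\sqrt{5/2}&\sqrt{7/2}\\ \sqrt{5/2}&2&-\sqrt5\\-\sqrt{7/2}&\sqrt5&2/3\end{bmatrix}.$$

The optimal parameters of this matrix are exactly $1$ and $2$. With either of them, the HSS method reaches the solution in at most three steps.

## 7 Proof of Lemma 3.2

Let $N$ be the $n$-by-$n$ matrix with ones on the first superdiagonal and zeros elsewhere. For real $y$, put

$$\ell_y(z)=e^{iy}-e^{-iy}z,\qquad\kappa_y(z)=\frac{e^{2iy}+z}{e^{2iy}-z},\qquad u(y)=n^{-1/2}\big(1,e^{2iy},\dots,e^{2i(n-1)y}\big)^T .$$

Then $u(0)=u$. The expansion $\kappa_y(z)=1+2\sum_{j\ge1}e^{-2ijy}z^j$ shows that $\operatorname{Re}\kappa_y(N)=n\,u(y)u(y)^*$.

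**Rational functions attached to intervals.** Let $[y_j,x_j]$ be finitely many disjoint nondegenerate intervals, all contained in an interval of length less than $\pi$. Let $\delta$ be their total length, and attach to them the function $\Phi=\prod_j\ell_{x_j}/\ell_{y_j}$. It has simple poles at the points $e^{2iy_j}$, and $\Phi(0)=e^{i\delta}$, $\Phi(\infty)=e^{-i\delta}$. On the unit circle,

$$\Phi(e^{2it})=\prod_j\frac{\sin(x_j-t)}{\sin(y_j-t)},\qquad i\kappa_y(e^{2it})=\cot(y-t).$$

Comparing the poles and the values at $0$ and $\infty$, we get

$$\Phi=\cos\delta+i\sum_jr_j\kappa_{y_j},\qquad r_j=\sin(x_j-y_j)\prod_{l\ne j}\frac{\sin(x_l-y_j)}{\sin(y_l-y_j)}>0 .\tag{7.1}$$

The same computation applies to $1/\Phi$, with the endpoints interchanged and with negative coefficients. Hence, for some $r_j'>0$,

$$\operatorname{Im}\Phi(N)=n\sum_jr_j\,u(y_j)u(y_j)^*,\qquad\operatorname{Im}\big(\Phi(N)^{-1}\big)=-n\sum_jr_j'\,u(x_j)u(x_j)^* .\tag{7.2}$$

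Now put $m=\lfloor n/2\rfloor$, $m'=\lceil n/2\rceil$, $\varepsilon=\theta/n$, and

$$t_k=\frac{(2k-1)\pi}{2n},\qquad J_k=[t_k-\varepsilon,\ t_k+\varepsilon]\qquad(k\in\mathbb Z).$$

The intervals $J_k$ are disjoint, and $t_{1-k}=-t_k$. If $k$ runs over $n$ consecutive integers, then $e^{2it_k}$ runs over the $n$th roots of $-1$. So, for either choice of sign, the vectors $u(t_k\pm\varepsilon)$ form an orthonormal basis, and

$$\prod_k\ell_{t_k\pm\varepsilon}(z)=e^{i\sum_kt_k}\,e^{\pm i\theta}\big(1+e^{\mp2i\theta}z^n\big).\tag{7.3}$$

**The matrix $F$.** Let $R$ be the function attached to $J_1,\dots,J_m$, and $\tilde R$ the one attached to $J_{1-m'},\dots,J_0$. Since $N^n=0$, (7.3) gives $R(N)\tilde R(N)=e^{2i\theta}I$. Define

$$F=e^{-i\theta}R(N)=e^{i\theta}\tilde R(N)^{-1}.$$

Its diagonal entries are $e^{-i\theta}e^{2im\varepsilon}=\omega$. By (3.1) and (7.2), the matrices $F_1$ and $F_2$ are positive semidefinite, and

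$$\operatorname{range}F_1=\operatorname{span}\{u(t_k+\varepsilon):1-m'\le k\le0\},\qquad\operatorname{range}F_2=\operatorname{span}\{u(t_k-\varepsilon):1\le k\le m\}.\tag{7.4}$$

This proves (b), apart from its last identity.

Let $n$ be even. Conjugating the coefficients turns $\ell_y$ into $\ell_{-y}$, and hence $R$ into $1/\tilde R$. So $\bar F=F$. Also, $\ell_y(-z)=i\ell_{y-\pi/2}(z)$ and $t_k-\pi/2=t_{k-m}$, so $R(-z)=\tilde R(z)$. As $\Delta N\Delta=-N$, we get $\Delta F\Delta=e^{-i\theta}\tilde R(N)=F^{-1}$. This proves (c).

For $\Phi=R$, formula (7.1) at $z=0$ gives $\sum_jr_j=\sin\delta\le1$. Hence $|R(z)|\le4$ for $|z|\le\frac12$. By Cauchy's estimate, the coefficient of $z^j$ in $R^k$ has modulus at most $2^j4^k$. Summing over $j<n$ proves (d).

**The matrix $Z_0$.** Let $Q$ be the function attached to the closures of the components of $[0,\pi/2]\setminus\bigcup_kJ_k$. These intervals have total length $\pi/2-\theta$, and their left endpoints are $0$ and $t_k+\varepsilon$, $1\le k\le m$. Explicitly,

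$$Q=\frac{\chi}{\ell_0}\cdot\frac{\prod_{k=1}^{m'}\ell_{t_k-\varepsilon}}{\prod_{k=1}^m\ell_{t_k+\varepsilon}},\qquad\chi=\begin{cases}\ell_{\pi/2},&n\text{ even},\\1,&n\text{ odd}.\end{cases}$$

We have $Q(0)=ie^{-i\theta}$. By (7.1) and (3.2), the coefficient $r_j$ belonging to the endpoint $0$ is $1/C_n(\theta)$.

Let $Q^\sharp$ be obtained from $Q$ by conjugating its coefficients. Then

$$\frac Q{Q^\sharp}=\pm\prod_{k=1-m}^{m'}\ell_{t_k-\varepsilon}\Bigg/\prod_{k=1-m'}^{m}\ell_{t_k+\varepsilon}.$$

Both products run over $n$ consecutive integers. By (7.3), $Q(N)$ is therefore a scalar multiple of its entrywise conjugate. The same is true of $Z_0=Q(N)/Q(0)$, which has unit diagonal and so must be real. By (7.2),

$$\operatorname{Re}(e^{-i\theta}Z_0)=\operatorname{Im}Q(N)=\frac n{C_n(\theta)}uu^T+Y,$$

where $Y\succeq0$ has range spanned by $u(t_k+\varepsilon)$, $1\le k\le m$. Conjugation gives

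$$\operatorname{Re}(e^{i\theta}Z_0)=\frac n{C_n(\theta)}uu^T+\bar Y,$$

where $\bar Y\succeq0$ has range spanned by $u(t_k-\varepsilon)$, $1-m\le k\le0$. This proves (a).

Finally, (7.4) and the orthogonality noted before (7.3) give $F_1Y=0$ and $F_2\bar Y=0$. Therefore

$$n\operatorname{Re}\omega=\operatorname{Re}\operatorname{tr}(Z_0F)=\operatorname{tr}\big(F_1\operatorname{Re}(e^{-i\theta}Z_0)\big)+\operatorname{tr}\big(F_2\operatorname{Re}(e^{i\theta}Z_0)\big)=\frac n{C_n(\theta)}\,u^T(F_1+F_2)u ,$$

which is the remaining identity in (b). $\square$
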